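\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{stmaryrd}
\usepackage{url}

\newcommand{\spqldiff}{\text{SPARQL}^{\mbox{\tiny DIFF}}}
\newcommand{\spqlcdiff}{\text{SPARQL}^{\mbox{\tiny CDIFF}}}
\newcommand{\spqlplus}{\text{SPARQL}^{+}}
\newcommand{\AAND}{\mathbin{\mathrm{AND}}}
\newcommand{\UNION}{\mathbin{\mathrm{UNION}}}
\newcommand{\FILTER}{\mathbin{\mathrm{FILTER}}}
\newcommand{\DIFF}{\mathbin{\mathrm{DIFF}}}
\newcommand{\CDIFF}{\mathbin{\mathrm{CDIFF}}}
\newcommand{\Exc}{\operatorname{Exc}}
\newcommand{\enc}{\operatorname{enc}}
\newcommand{\STC}{\operatorname{STC}}
\newcommand{\All}{\mathit{All}}
\newcommand{\cd}{\mathbin{\setminus^{\!*}}}
\newcommand{\monus}{\mathbin{\dot{-}}}
\newcommand{\ev}[2]{\llbracket #1 \rrbracket_{#2}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Sch}{\mathcal{D}}

\begin{document}
\pagestyle{plain}

\title{Antitone Negation in SPARQL:\\ Four Set-Theoretic Axioms Force Graph Connectivity}
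\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Angles and Gutierrez tested SPARQL negation against twelve axioms of set difference and reported that their operator DIFF satisfies eight. We show that it satisfies seven, and we determine how far this can be improved.
Consider any operator that is antitone in its right operand and removes nothing when that operand is empty. It satisfies at most eight of the axioms. Exactly one such operator reaches eight, and antitonicity together with four of the axioms already determines it: it deletes whole connected components of the compatibility graph.
This operator is LOGSPACE-complete. It is not expressible with the SPARQL pattern operators (without aggregation), even with property paths and arbitrary filters, so DIFF is optimal within that language.
Finally, we identify the schemas on which the core algebra expresses the operator, and show that putting it in place of DIFF yields the Boolean queries of symmetric transitive closure logic on nonempty graphs.
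All results hold under both bag and set semantics.
\end{abstract}

\section{Introduction}

The difference operator of a query language is expected to behave like the difference of sets, and the limits of this analogy have been examined in several data models. Some laws of set algebra are lost on bags \cite{albert}. For annotated relations, four axioms single out the monus of a naturally ordered semiring \cite{bosbach}, and a fifth cannot always be added \cite{adt}; see \cite{suciu} for a survey. In these settings difference acts on each tuple separately.

In SPARQL, solutions are partial mappings, and two distinct solutions may be compatible. The negation operators of the language have been compared by expressive power \cite{ag,agh,kk}, and many of their identities are known \cite{pag,sml}, also for annotated data \cite{geerts}. Angles and Gutierrez \cite{ag} measured them against twelve axioms of set difference, with AND in place of intersection. From a finite case analysis they report that DIFF, the negation of their core algebra, satisfies eight. They also suggest looking for a list of properties that negation in SPARQL ought to have. These works on SPARQL start from given operators. Here we start from the axioms and treat the operator as unknown.

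We first observe that DIFF violates one of the eight, the double negation law $A \setminus (A \setminus (A \setminus B)) = A \setminus B$. The failure cannot be repaired inside the language. Call $\ominus$ a \emph{negation operator} if $A \ominus \emptyset = A$ and enlarging $B$ can only shrink $A \ominus B$. Nothing else is assumed: the operator need not be computable, generic, or defined one mapping at a time. Our main theorem says that exactly one negation operator satisfies
\begin{gather*}
A \ominus (A \ominus (A \ominus B)) = A \ominus B,\\
A \ominus (A \Join B) = A \ominus B, \qquad (A \cup B) \ominus B = A \ominus B .
\end{gather*}
It removes from $A$ every mapping linked to $B$ by a \emph{chain} of compatible mappings. We call it the \emph{component difference}. It satisfies precisely the eight axioms reported for DIFF, and every other negation operator satisfies at most seven. The theorem also covers operators given by rewritings that inspect the RDF graph, provided equivalent operands yield equivalent results.

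Thus a few elementary identities force recursion. We show that the component difference is LOGSPACE-complete with three variables, and that the usual pattern operators cannot express it, even with property paths and arbitrary filters. (Aggregation is not considered.) We then give a dichotomy for a fixed family of possible domains of the left operand. The operator is expressible in the core algebra if no three domains form a triangle, and it is LOGSPACE-complete otherwise. Lastly, we show that replacing DIFF by the new operator gives, for Boolean queries on nonempty graphs, first-order logic with symmetric transitive closure.

\paragraph{Organization of the paper.}
Section~\ref{sec:patterns} fixes the notation. Section~\ref{sec:ops} presents the axioms and the operators. Section~\ref{sec:props} proves the uniqueness theorem. Section~\ref{sec:power} contains the lower bound and the other results on expressive power, and Section~\ref{sec:concl} concludes.

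\section{SPARQL graph patterns}
\label{sec:patterns}

We use the formalism of \cite{ag,pag}.

\paragraph{RDF graphs and mappings.}
An \emph{RDF graph} is a finite set of triples in $I \times I \times (I \cup L)$, where $I$ and $L$ are the infinite sets of IRIs and literals. Their elements are called \emph{terms}. A \emph{mapping} is a function from a finite set of variables, its domain, to terms. The empty mapping is $\mu_0$. Mappings $\mu$ and $\nu$ are \emph{compatible} if $\mu \cup \nu$ is a mapping, and $\mu$ \emph{extends} $\nu$ if $\mu \cup \nu = \mu$. Both relations are reflexive.

\paragraph{The core algebra.}
Let $A$ and $B$ be multisets of mappings. The union $A \cup B$ adds multiplicities. The join $A \Join B$ has one copy of $\mu \cup \nu$ for each pair of compatible copies of $\mu \in A$ and $\nu \in B$. The \emph{simple difference} $A \setminus B$ keeps all copies of the mappings of $A$ that are compatible with no mapping of $B$. Together with selection $\sigma$ and projection $\pi$, these operations form the \emph{core algebra} of \cite{ag}. Selection formulas are Boolean combinations of atoms $?X = c$, $?X = {?Y}$ and $\operatorname{bound}(?X)$. They are evaluated in three-valued logic, and an equality on an unbound variable is an error.

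We write $C \subseteq A$ if no multiplicity in $C$ exceeds the corresponding one in $A$. In that case $A \monus C$ is obtained by subtracting multiplicities, so $(A \monus C) \cup C = A$. Under \emph{set semantics}, duplicates are removed after each operation. Every statement and proof below can be read under either semantics.

\paragraph{Graph patterns.}
The language $\spqldiff$ of \cite{ag} builds patterns from triple patterns, each having at least one variable, by AND, UNION, DIFF and FILTER. These are evaluated by join, union, simple difference and selection. The multiset of solutions of $P$ on a graph $G$ is $\ev{P}{G}$.

For lower bounds we use a larger language $\spqlplus$. It adds OPT, MINUS and NOT-EXISTS as defined in \cite{ag}, projection, DISTINCT, inline tables (fixed finite multisets of mappings), property paths \cite{w3c}, and filters with arbitrary conditions on the current mapping. We need one fact about property paths, which is immediate from their definition. If no IRI named in the path expression is a predicate of $G$, then the set of solutions depends only on the set of subject--object pairs of $G$.

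\paragraph{Queries.}
A \emph{query} assigns a finite multiset of mappings to each RDF graph. Two patterns are equivalent if they define the same query. We view a query as one multiset of \emph{tagged mappings} $(G,\mu)$, where $\mu$ is a solution on $G$. This multiset may be infinite, but each tag occurs finitely often. Compatibility and extension hold only between mappings with the same tag. With this convention $\cup$, $\Join$, $\setminus$, $\monus$ and $\subseteq$ act on queries graph by graph.

\section{Negation operators}
\label{sec:ops}

\subsubsection{The axioms.}
For a binary operator $\ominus$, the axioms of \cite[Sec.~5]{ag}, with their original labels, are the following.
\[
\begin{array}{ll@{\qquad}ll}
\textbf{(a)} & A \ominus A = \emptyset & \textbf{(g)} & A \ominus (A \Join B) = A \ominus B\\
\textbf{(b)} & A \ominus \emptyset = A & \textbf{(h)} & A \Join (A \ominus B) = A \ominus B\\
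\textbf{(c)} & \emptyset \ominus A = \emptyset & \textbf{(i)} & (A \ominus B) \cup B = A \cup B\\
\textbf{(d)} & A \ominus (A \ominus (A \ominus B)) = A \ominus B & \textbf{(j)} & (A \cup B) \ominus B = A \ominus B\\
\textbf{(e)} & (A \Join B) \ominus B = \emptyset & \textbf{(k)} & A \ominus (B \Join C) = (A \ominus B) \cup (A \ominus C)\\
\textbf{(f)} & (A \ominus B) \Join B = \emptyset & \textbf{(l)} & A \ominus (B \cup C) = (A \ominus B) \Join (A \ominus C)
\end{array}
\]

They have two natural readings. In the first, $\ominus$ is an operation on finite multisets. In the second, it is an operation on queries. The second reading covers any rule that rewrites two patterns into a pattern and respects equivalence. Such a rule may consult the graph, as the simulations of negation as failure in \cite{ag} do. The next definition lets us treat both readings at once.

\begin{definition}[Operand class]
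An \emph{operand class} is either the class of all finite multisets of mappings, or a class $\K$ of queries such that:
\begin{enumerate}
\item $\K$ contains the queries of $\spqldiff$ and is closed under $\cup$ and $\Join$;
\item if $A \in \K$ and $C \subseteq A$ is finite, then $C \in \K$ and $A \monus C \in \K$.
\end{enumerate}
\end{definition}

The queries of $\spqldiff$ form an operand class, and so do those of $\spqlplus$ (Appendix~\ref{app:classes}).

\begin{definition}[Negation operator]
A binary operation $\ominus$ on an operand class is \emph{antitone} if $B \subseteq B'$ implies $A \ominus B' \subseteq A \ominus B$. It is a \emph{negation operator} if it is antitone and satisfies~(b).
\end{definition}

DIFF, MINUS and the SQL operator EXCEPT ALL are negation operators.

\subsubsection{Negation by simple difference.}
The axioms attributed to DIFF in \cite{ag} are (a)--(g) and (j). One of them fails.

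\begin{example}
\label{ex:d}
Let $0,1,p,q$ be IRIs, let $G = \{(0,p,0),(0,q,1)\}$, and put
\[
\mu = \{?X \mapsto 0\},\quad \nu = \{?Y \mapsto 0\},\quad \nu' = \{?Y \mapsto 1\},\quad \lambda = \mu \cup \nu .
\]
On $G$, the pattern $(?X\ p\ 0) \UNION (?X\ p\ ?Y)$ yields $A = \{\mu,\lambda\}$, and $(?X\ q\ ?Y)$ yields $B = \{\mu \cup \nu'\}$. Then $A \setminus B = \{\lambda\}$ and $A \setminus \{\lambda\} = \emptyset$. Hence $A \setminus (A \setminus (A \setminus B)) = A \neq A \setminus B$. All mappings of $A$ and $B$ bind $?X$, so MINUS fails (d) in the same way.
\end{example}

\begin{lemma}
\label{lem:simple}
Simple difference is antitone and satisfies (a), (b), (c), (e), (f), (g) and (j).
\end{lemma}
\begin{proof}
Antitonicity, (b), (c) and (f) hold by definition. In (a) and (e), every mapping of the left operand extends one of the right operand. In (j), the added copies are all removed. For (g), let $\mu \in A$. If $\mu$ is compatible with $\nu \in B$, then it is compatible with $\mu \cup \nu \in A \Join B$. If it is compatible with $\mu' \cup \nu \in A \Join B$, where $\nu \in B$, then it is compatible with $\nu$. \qed
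\end{proof}

\subsubsection{Negation by component difference.}
The \emph{compatibility graph} of $A$ has the mappings of $A$ as vertices, and two of them are adjacent when they are compatible. A \emph{component} of $A$ consists of all copies of the mappings in one connected component of this graph. Components are finite, also when $A$ is a query. We say that $B$ \emph{touches} a component $C$ if $C \Join B \neq \emptyset$.

\begin{definition}[Component difference]
$A \cd B$ is the union of the components of $A$ that $B$ does not touch. The pattern operator $\CDIFF$ is given by $\ev{(P_1 \CDIFF P_2)}{G} = \ev{P_1}{G} \cd \ev{P_2}{G}$.
\end{definition}

If distinct mappings of $A$ are incompatible, then $A \cd B = A \setminus B$. This is so when all mappings of $A$ have the same domain. It is also so for the values of union- and projection-free algebra expressions over triple patterns \cite[Prop.~1]{sml}.

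\begin{lemma}
\label{lem:sound}
Component difference is antitone and satisfies (a)--(g) and (j).
\end{lemma}
\begin{proof}
Antitonicity and (b) are clear. Since $A \cd B \subseteq A \setminus B$, axioms (a), (c), (e) and (f) follow from Lemma~\ref{lem:simple}. By the proof of that lemma, $B$ and $A \Join B$ touch the same components of $A$, which gives (g).

A component of $A \cup B$ not touched by $B$ contains no mapping of $B$, so it is a component of $A$. Conversely, a component of $A$ not touched by $B$ is a component of $A \cup B$. This gives (j).

If $X$ is a union of components of $A$, then $A \cd X$ is the union of the other components, so $A \cd (A \cd X) = X$. Taking $X = A \cd B$ gives (d). \qed
\end{proof}

\section{Properties of negation operators}
\label{sec:props}

\subsection{Uniqueness of the component difference}

In Lemmas~\ref{lem:basic}--\ref{lem:f}, $\ominus$ is a negation operator on an operand class $\K$ that satisfies (d), (g) and (j), and $A,B \in \K$. We begin with the consequences that do not use~(d).

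\begin{lemma}
\label{lem:basic}
The following hold.
\begin{enumerate}
\item[(1)] $A \ominus B \subseteq A$.
\item[(2)] If $C \subseteq A$ is finite, then $A \ominus C = (A \monus C) \ominus C$.
\item[(3)] No mapping of $A \ominus B$ extends a mapping of $B$.
\item[(4)] $A \cd B \subseteq A \ominus B$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) By antitonicity and (b), $A \ominus B \subseteq A \ominus \emptyset = A$.

(2) Apply (j) to $A = (A \monus C) \cup C$.

(3) Let $\mu \in A$ extend $\nu \in B$. Then $\mu = \mu \cup \nu$ belongs to $A \Join B$. By (g) and antitonicity,
\[
A \ominus B = A \ominus (A \Join B) \subseteq A \ominus \{\mu\}.
\]
Applying (2) once for each copy of $\mu$ gives $A \ominus \{\mu\} = A' \ominus \{\mu\}$ with $\mu \notin A'$. By (1), $\mu \notin A \ominus B$.

(4) Let $C$ be a component of $A$ not touched by $B$, and put $D = (A \monus C) \cup B$. Then $C,D \in \K$, and we have $B \subseteq D$, $A \cup B = C \cup D$ and $C \Join D = \emptyset$. Using in turn (j), antitonicity, (j), (g) and (b),
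\[
A \ominus B = (C \cup D) \ominus B \supseteq (C \cup D) \ominus D = C \ominus D = C \ominus \emptyset = C .
\]
Distinct components share no mapping, so (4) follows. \qed
\end{proof}

The reverse of inclusion (4) rests on the following idea. Axiom (d) says that a result $X$ can be recovered from its complement $A \ominus X$. Axiom (j) lets us delete that complement from $A$ without changing $X$. We can then apply (d) again, and continue until only $X$ is left.

\begin{lemma}
\label{lem:peel}
Let $B$ be finite and $X = A \ominus B$. There are $k \geq 0$ and $A_i,Y_i \in \K$ such that $A \monus X = Y_1 \cup \dots \cup Y_k$ and $Y_i = A_i \ominus X$ for $1 \leq i \leq k$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:basic}(4), $A \monus X$ is contained in the union of the components touched by $B$. This union is finite: in the case of queries, only the finitely many tags of $B$ occur in it. We use induction on the size of $A \monus X$, counting copies.

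Put $Y = A \ominus X$. By (d), $X = A \ominus Y$. If $Y = \emptyset$, then $X = A$ by (b), and we take $k = 0$.

Suppose $Y \neq \emptyset$. By Lemma~\ref{lem:basic}(1) and (3), $Y \subseteq A$ and $Y$ contains no mapping of $X$. So $Y \subseteq A \monus X$, and $Y$ is finite. Let $A' = A \monus Y$. By Lemma~\ref{lem:basic}(2), $X = A' \ominus Y$. Moreover $A \monus X = Y \cup (A' \monus X)$, and $A' \monus X$ is smaller than $A \monus X$. Apply the induction hypothesis to $A'$ and $Y$, and add the term $Y = A \ominus X$. \qed
\end{proof}

\begin{lemma}
\label{lem:f}
The operator $\ominus$ satisfies (f).
\end{lemma}
\begin{proof}
Let $\mu \in A$ be compatible with $\nu \in B$, and put $X = A \ominus \{\nu\}$. Since $A \ominus B \subseteq X \subseteq A$, it suffices to show that $\mu \notin X$.

Let $B' = A \Join \{\nu\}$, which is finite, and let $A' = A \cup B'$. By (g) and (j),
\[
X = A \ominus B' = A' \ominus B' .
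\]
The mapping $\lambda = \mu \cup \nu$ belongs to $B'$, hence to $A'$. It does not belong to $X$, by Lemma~\ref{lem:basic}(3). Lemma~\ref{lem:peel}, applied to $A'$ and $B'$, therefore gives $\lambda \in A_i \ominus X$ for some $A_i$. By Lemma~\ref{lem:basic}(3) again, $\lambda$ extends no mapping of $X$. As $\lambda$ extends $\mu$, we get $\mu \notin X$. \qed
\end{proof}

These three lemmas yield the main theorem.

\begin{theorem}
\label{thm:unique}
An antitone operation $\ominus$ on an operand class satisfies (b), (d), (g) and (j) if and only if $A \ominus B = A \cd B$ for all operands $A$ and $B$.
\end{theorem}
\begin{proof}
One direction is Lemma~\ref{lem:sound}. For the other, Lemma~\ref{lem:basic} gives $A \cd B \subseteq A \ominus B \subseteq A$. It remains to show that $A \ominus B$ contains no mapping of a component $C$ touched by $B$.

Choose compatible $\mu \in C$ and $\nu \in B$, and put $X = A \ominus \{\nu\}$. By Lemma~\ref{lem:f}, $\mu \notin X$. By Lemma~\ref{lem:peel}, $A \monus X$ is a union of multisets $A_i \ominus X$. By Lemma~\ref{lem:f}, each of these has an empty join with $X$. Hence no edge of the compatibility graph of $A$ joins a mapping in $X$ to a mapping outside $X$. Since $C$ is connected and $\mu \notin X$, no mapping of $C$ is in $X$. Finally, $A \ominus B \subseteq X$ by antitonicity. \qed
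\end{proof}

None of the five hypotheses can be dropped. Any four of them are satisfied by an operator that the core algebra expresses over each fixed finite set of variables (Appendix~\ref{app:indep}).

\subsection{The largest number of axioms}

\begin{lemma}
\label{lem:conflicts}
Every negation operator violates (h), (l), and at least two of (e), (f), (i) and (k).
\end{lemma}
\begin{proof}
Take $\mu,\nu,\nu',\lambda$ from Example~\ref{ex:d}, tagged with $G$ in the case of queries. Each is a solution of a triple pattern on $G$, so all multisets used below are operands.

For $B = C = \emptyset$, both (h) and (l) reduce by (b) to $A \Join A = A$. This fails for $A = \{\mu,\nu\}$.

Suppose that (i) holds. For $A = \{\lambda\}$ and $B = \{\mu\}$ it gives $\lambda \in A \ominus B$. Since $A \Join B = A$, both (e) and (f) fail.

Suppose that (i) fails. If (k) fails too, we are done. If (k) holds, then
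\[
\{\mu\} = \{\mu\} \ominus (\{\nu\} \Join \{\nu'\}) = (\{\mu\} \ominus \{\nu\}) \cup (\{\mu\} \ominus \{\nu'\}).
\]
As $\mu$ is compatible with both $\nu$ and $\nu'$, axiom (f) fails. \qed
\end{proof}

\begin{theorem}
\label{thm:eight}
A negation operator satisfies at most eight of the twelve axioms. It satisfies eight if and only if it is the component difference. Simple difference satisfies exactly seven.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:conflicts} gives four violated axioms, none of which is (d), (g) or (j). By Theorem~\ref{thm:unique}, a negation operator other than $\cd$ also violates one of these three. Lemmas~\ref{lem:simple} and \ref{lem:sound} and Example~\ref{ex:d} give the remaining claims. \qed
\end{proof}

\section{Expressive Power}
\label{sec:power}

This section uses three known results.
\begin{itemize}
\item Reachability in undirected graphs is in LOGSPACE \cite{reingold}, and it is hard for LOGSPACE under first-order reductions \cite{immerman}.
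\item Parity is not computed by any family of constant-depth, polynomial-size circuits with AND, OR and NOT gates of unbounded fan-in \cite{ajtai,fss}.
\item On finite ordered structures, first-order logic with symmetric transitive closure defines exactly the LOGSPACE properties \cite{immerman,reingold}.
\end{itemize}

\subsection{The lower bound}

Let $H$ be a finite graph whose vertices are terms and whose edge relation $E$ is reflexive and symmetric. Define $\enc(H)$ to contain, for each $(u,v) \in E$, the three mappings
\[
\{?X \mapsto u, ?Y \mapsto v\},\qquad \{?Y \mapsto u, ?Z \mapsto v\},\qquad \{?Z \mapsto u, ?X \mapsto v\}.
\]

\begin{lemma}
\label{lem:enc}
Two mappings lie in the same component of $\enc(H)$ if and only if their edges lie in the same connected component of $H$.
\end{lemma}
\begin{proof}
Any two of the mappings share a variable. So if they are compatible, their edges share a vertex. Conversely, the three mappings of a loop $(u,u)$ are pairwise compatible. Each mapping of an edge $(u,v)$ is compatible with a mapping of the loop at $u$ and with one of the loop at $v$. For instance, $\{?X \mapsto u, ?Y \mapsto v\}$ is compatible with $\{?Z \mapsto u, ?X \mapsto u\}$ and with $\{?Y \mapsto v, ?Z \mapsto v\}$. Thus paths of $H$ lift to $\enc(H)$. \qed
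\end{proof}

The same proof applies when the vertices are $k$-tuples of terms and $?X,?Y,?Z$ are disjoint $k$-tuples of variables. Compatibility is also unchanged if we pad the mappings with other variables, each of which always receives the same value.

Fix distinct IRIs $e$ and $s$, and consider the pattern
\[
P^* = \big((?X\ ?Y\ e) \UNION (?Y\ ?Z\ e) \UNION (?Z\ ?X\ e)\big) \CDIFF (?X\ ?Y\ s).
\]

\begin{lemma}
\label{lem:hard}
Deciding whether $\mu \in \ev{P^*}{G}$, given $\mu$ and $G$, is LOGSPACE-complete under first-order reductions.
\end{lemma}
\begin{proof}
Membership in a component difference is decided by reachability tests in the compatibility graph, so it is in LOGSPACE. For hardness, take $H$ as above, with IRIs other than $e$ and $s$ as vertices, and a root $r$. Put
\[
G_{H,r} = \{(u,v,e) \mid (u,v) \in E\} \cup \{(r,r,s)\}.
\]
On this graph the left operand of $P^*$ yields $\enc(H)$. The right operand yields one mapping of the loop at $r$. By Lemma~\ref{lem:enc}, for a vertex $t$ the mapping $\{?X \mapsto t, ?Y \mapsto t\}$ is a solution if and only if $t$ is not reachable from $r$. LOGSPACE is closed under complement, so hardness follows. \qed
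\end{proof}

\begin{lemma}
\label{lem:inexp}
No pattern of $\spqlplus$ is equivalent to $P^*$.
\end{lemma}
\begin{proof}
Suppose that $P$ is. We use the standard reduction from parity to reachability. For $w \in \{0,1\}^n$, let $H_w$ have vertices $v_{i,b}$ for $0 \leq i \leq n$ and $b \in \{0,1\}$. These are IRIs that differ from $e$ and $s$ and do not occur in $P$. Besides the loops, $H_w$ has an undirected edge between $v_{i-1,b}$ and $v_{i,b \oplus w_i}$ for each $i \geq 1$ and each $b$. Let $r = v_{0,0}$ and $G_w = G_{H_w,r}$. Then $\{?X \mapsto v_{n,0}, ?Y \mapsto v_{n,0}\}$ is a solution of $P$ on $G_w$ if and only if $w$ has odd parity.

Fix $n$. Every mapping that arises in the evaluation of $P$ on $G_w$ sends variables of $P$ to constants of $P$ or to the $2n+4$ terms of $G_w$. There are polynomially many such mappings. For each subpattern $P'$ and each pair $\theta,\mu$ of them, introduce a gate stating that $\mu \in \ev{\theta(P')}{G_w}$. Here $\theta$ records the substitutions made by the enclosing NOT-EXISTS operators.

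For a triple pattern, the gate is a constant, a bit of $w$, or a negated bit. For an inline table it is a constant. It is also a constant for a property path. Indeed, no predicate of $G_w$ occurs in $P$, and the subject--object pairs of $G_w$ are $(r,s)$ and all $(v_{i,b},e)$, whatever $w$ is.

For each operator, membership in the result is expressed from membership in the operands by a fixed number of quantifiers over mappings. Tests of compatibility, of domains and of filter conditions do not depend on $w$. So each gate is computed from those of the immediate subpatterns in constant depth and polynomial size. We obtain constant-depth, polynomial-size circuits for parity, a contradiction. \qed
\end{proof}

Together with the uniqueness theorem, these lemmas give the lower bound.

\begin{theorem}
\label{thm:lower}
\begin{enumerate}
\item For any antitone operation $\ominus$ on finite multisets that satisfies (b), (d), (g) and (j), deciding $\mu \in A \ominus B$ is LOGSPACE-complete, even for mappings over three fixed variables.
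\item No antitone operation on the queries of $\spqldiff$, or on the queries of $\spqlplus$, satisfies (b), (d), (g) and (j). In both languages a negation operator satisfies at most seven of the twelve axioms, and DIFF attains this number.
\end{enumerate}
\end{theorem}
\begin{proof}
In both parts, Theorem~\ref{thm:unique} forces the operation to be $\cd$. Part 1 follows from the proof of Lemma~\ref{lem:hard}. In part 2, the language would contain a pattern equivalent to $P^*$, contrary to Lemma~\ref{lem:inexp}. The count follows from Theorem~\ref{thm:eight}. \qed
\end{proof}

\subsection{Component difference in the core algebra}

A \emph{schema} is a finite nonempty family $\Sch$ of finite sets of variables. A multiset has schema $\Sch$ if the domain of each of its mappings belongs to $\Sch$. Three members of $\Sch$ form a \emph{triangle} if none of them contains the intersection of the other two. The domains in $\enc(H)$ form a triangle. We show that triangles are the only obstacle.

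\begin{lemma}
\label{lem:paths}
Let $A$ have a schema $\Sch$ with no triangle. Every induced path in the compatibility graph of $A$ has at most $3(2^{|\Sch|}-1)$ vertices.
\end{lemma}
\begin{proof}
We show by induction on $m$ that an induced path using at most $m$ domains has at most $f(m) = 3(2^m-1)$ vertices. For $m = 0$ the path is empty. For a nonempty path, let $K$ be the intersection of its domains. Consecutive mappings agree on $K$, so all mappings of the path do.

Take a minimal nonempty subfamily of these domains with intersection $K$. It has at most two members, because among any three, one contains the intersection of the other two and could be dropped.\footnote{This is the familiar argument that a set family without triangles has the strong Helly property.} So the path uses domains $D$ and $D'$, possibly equal, with $D \cap D' = K$.

Fix a mapping $\mu$ of the path with domain $D'$. Every mapping of the path with domain $D$ is compatible with $\mu$. Since the path is induced, such a mapping is $\mu$ or one of its neighbours on the path. Deleting $\mu$ and its neighbours leaves at most two induced paths, and neither uses $D$. So there are at most $2f(m-1)+3 = f(m)$ vertices. \qed
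\end{proof}

Fix a finite set $W$ of variables. For $D \subseteq W$, let $\sigma_D$ be the selection that keeps, among the mappings over $W$, those with domain exactly $D$. Its formula is a conjunction of $\operatorname{bound}$ atoms and their negations. By the usual case distinction on domains,
\[
\Exc(A,B) = \bigcup_{D \subseteq W} \big(\sigma_D(A) \setminus \sigma_D(B)\big)
\]
keeps all copies of the mappings of $A$ that do not occur in $B$. This is the operator called SetMinus in \cite{kk} and EXCEPT in \cite{agh}.

\begin{theorem}
\label{thm:dichotomy}
Let $\Sch$ be a schema of subsets of $W$. Consider finite multisets $A$ with schema $\Sch$ and $B$ over $W$.
\begin{enumerate}
\item Simple difference satisfies (d) for all such $A,B$ if and only if $|\Sch| = 1$.
\item If $\Sch$ has no triangle, then one expression of the core algebra computes $A \cd B$ for all such $A,B$.
\item If $\Sch$ has a triangle, then no expression does, and deciding $\mu \in A \cd B$ is LOGSPACE-complete.
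\end{enumerate}
\end{theorem}
\begin{proof}
1. If $|\Sch| = 1$, then $\setminus$ and $\cd$ agree whenever the left operand is $A$, and Lemma~\ref{lem:sound} applies. Otherwise choose $D,D' \in \Sch$ and a variable $?X$ in $D$ but not in $D'$. Let $\lambda$ and $\mu$ have constant value $0$ on $D$ and $D'$, respectively. Then $A = \{\lambda,\mu\}$ and $B = \{\{?X \mapsto 1\}\}$ violate (d) as in Example~\ref{ex:d}.

2. Let $S_0 = A \setminus B$ and $S_{i+1} = A \setminus \Exc(A,S_i)$. Let $N$ be the set of mappings of $A$ compatible with a mapping of $B$. By induction, $S_i$ consists of all copies of the mappings at distance more than $i$ from $N$ in the compatibility graph of $A$. Shortest paths are induced, so Lemma~\ref{lem:paths} gives $S_i = A \cd B$ for $i = 3(2^{|\Sch|}-1)$.

3. Let $D_1,D_2,D_3$ be a triangle. There are variables $?X,?Y,?Z$ such that these sets meet $\{?X,?Y,?Z\}$ in $\{?X,?Y\}$, $\{?Y,?Z\}$ and $\{?Z,?X\}$, respectively. Pad the mappings of $\enc(H)$ to the domains $D_1,D_2,D_3$ with one fixed term. Take the result as $A$, and a padded mapping of the loop at the root as $B$. The reduction of Lemma~\ref{lem:hard} and the circuit construction of Lemma~\ref{lem:inexp} now apply, with $A$ and $B$ in place of the triple patterns. \qed
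\end{proof}

A triangle needs three variables. So the core algebra expresses $\cd$ over any two variables, and the number of variables in Theorem~\ref{thm:lower} is optimal.

\subsection{$\spqlcdiff$: the resulting language}

Let $\spqlcdiff$ be $\spqldiff$ with CDIFF in place of DIFF. We compare it with the logic FO(STC) \cite{immerman}, interpreted on nonempty RDF graphs with variables ranging over the terms of the graph. The atoms are $x = y$, $x = c$ and $T(x,y,z)$, where $T$ is the set of triples. Formulas are closed under $\lor$, $\neg$, $\exists$ and the construct $[\STC_{\bar u,\bar v}\,\psi](\bar s,\bar t)$. The latter says that the tuples $\bar s$ and $\bar t$ are connected in the undirected graph whose edges are the pairs $(\bar u,\bar v)$ satisfying $\psi$. Other free variables of $\psi$ act as parameters.

\begin{lemma}
\label{lem:tologic}
For every $\spqlcdiff$ pattern $P$ and finite set $D$ of variables, the set of solutions of $P$ with domain $D$ is definable in FO(STC).
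\end{lemma}
\begin{proof}
We use induction on $P$. Triple patterns, AND, UNION and FILTER are first-order once the finitely many possible domains are distinguished.

Let $P = (P_1 \CDIFF P_2)$. If the graph has only one term, then all solutions are compatible, so CDIFF agrees with DIFF and is first-order. Otherwise, code mappings by tuples with three entries $v_X,p_X,q_X$ for each variable $?X$ of $P$. The variable is bound, with value $v_X$, exactly when $p_X = q_X$. Every solution has a code. By induction we can define the graph that joins two tuples when they code compatible solutions of $P_1$. A solution of $P_1$ is removed exactly when one of its codes is connected to a code of a solution of $P_1$ that is compatible with a solution of $P_2$. This is an FO(STC) condition. A first-order sentence separates the two cases. \qed
\end{proof}

\begin{lemma}
\label{lem:fromlogic}
For every FO(STC) sentence there is a $\spqlcdiff$ pattern that has a solution on exactly the nonempty graphs satisfying the sentence.
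\end{lemma}
\begin{proof}
Since projection is not available, we represent a logical variable $x$ by a \emph{block} of three SPARQL variables $x,x',x''$. The value of $x$ is the \emph{main value} of the block. For a finite nonempty set $F$ of logical variables, let $\All_F$ be the AND, over $x \in F$, of
\[
(x\ x'\ x'') \UNION (x'\ x\ x'') \UNION (x'\ x''\ x).
\]
The main values of its solutions run through all assignments to $F$. All its solutions have the same domain, so CDIFF acts as DIFF when $\All_F$ is its left operand.

For each formula $\varphi$ with free variables in $F$, we build a pattern $P_{\varphi,F}$. Its solutions, ignoring multiplicities, are those of $\All_F$ whose main values satisfy $\varphi$. For a sentence, any nonempty $F$ then gives the lemma. We use induction on the nesting depth of STC, and then on length.

An equality is a FILTER on $\All_F$. An atom $T(x,y,z)$ is $\All_F \AAND (x\ y\ z)$. Disjunction is UNION, and $\neg\psi$ is $\All_F \CDIFF P_{\psi,F}$. After renaming $y$ so that $y \notin F$, the formula $\exists y\,\psi$ is
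\[
\All_F \CDIFF (\All_F \CDIFF P_{\psi,F \cup \{y\}}).
\]

Let $\varphi = [\STC_{\bar u,\bar v}\,\psi](\bar s,\bar t)$. Take fresh tuples $\bar x,\bar y,\bar z$. Write $Q(\bar x,\bar y)$ for the pattern of $\psi(\bar x,\bar y) \lor \psi(\bar y,\bar x) \lor \bar x = \bar y$ over $F \cup \bar x \cup \bar y$. Put
\begin{align*}
Q &= Q(\bar x,\bar y) \UNION Q(\bar y,\bar z) \UNION Q(\bar z,\bar x),\\
R &= Q \CDIFF (Q \FILTER (\bar x = \bar s \land \bar y = \bar s)),\\
P_{\varphi,F} &= \All_F \CDIFF (R \FILTER (\bar x = \bar t \land \bar y = \bar t)).
\end{align*}
Fix a solution $\alpha$ of $\All_F$. The solutions of $Q$ that extend $\alpha$ are incompatible with all its other solutions. They form $\enc(H_\alpha)$, padded by $\alpha$, for the following graph $H_\alpha$. Its vertices are tuples of block values. Two vertices are adjacent when their main values are equal or are related by $\psi$ in either direction. So two vertices are connected exactly when their main values are connected in the graph defined by $\psi$ under $\alpha$.

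By Lemma~\ref{lem:enc}, $R$ removes from these solutions exactly the component of the vertices with main values $\alpha(\bar s)$. Hence a solution of $R$ extends $\alpha$ and passes the last filter if and only if $\alpha(\bar t)$ is not connected to $\alpha(\bar s)$. So $\alpha$ is a solution of $P_{\varphi,F}$ exactly when it satisfies $\varphi$. \qed
\end{proof}

Call an RDF graph \emph{ordered} if the triples with a designated predicate define a linear order on all its terms. The two lemmas and the cited characterization of LOGSPACE give the last result.

\begin{theorem}
\label{thm:stc}
On nonempty RDF graphs, the Boolean queries ``$\ev{P}{G} \neq \emptyset$'' with $P$ in $\spqlcdiff$ are exactly those definable in FO(STC). They are all in LOGSPACE. On nonempty ordered graphs, they include every LOGSPACE property invariant under the isomorphisms that fix the designated predicate.
\end{theorem}

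\section{Conclusions}
\label{sec:concl}

Among antitone operators with $A \ominus \emptyset = A$, the best compliance with the twelve axioms of \cite{ag} is seven inside $\spqldiff$ or $\spqlplus$, and eight outside. DIFF attains the first number. Only the component difference attains the second, and it computes undirected reachability.

These results support the choice of DIFF for the core algebra. The eighth axiom would cost more than recursion. In Example~\ref{ex:d} we have $\{\lambda\} \cd B = \{\lambda\}$ but $\{\mu,\lambda\} \cd B = \emptyset$. So the component difference does not distribute over a union in its left operand, whereas DIFF does \cite{sml}. We have not determined whether SPARQL with aggregation can express it.

\appendix

\section{SPARQL queries as operand classes}
\label{app:classes}

\begin{proposition}
The queries of $\spqldiff$ form an operand class, and so do the queries of $\spqlplus$.
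\end{proposition}
\begin{proof}
The first condition of the definition is clear. For the second, let $\tau$ stand for a triple pattern with three distinct variables, chosen fresh at each occurrence. Let $C_t$ be the constraint saying that these variables form the triple $t$. The pattern $\tau \DIFF \tau$ defines the empty query. For a nonempty graph $G = \{t_1,\dots,t_m\}$, put
\begin{align*}
E_G = {}& \big((\tau \FILTER C_{t_1}) \AAND \cdots \AAND (\tau \FILTER C_{t_m})\big)\\
& \DIFF \big(\tau \FILTER \neg(C_{t_1} \lor \dots \lor C_{t_m})\big).
\end{align*}
This pattern has a solution on $G$ and on no other graph. In $\spqlplus$, put also $E_\emptyset = \{\mu_0\} \DIFF \tau$. A pattern of $\spqldiff$ has no solution on the empty graph, so $E_\emptyset$ is not needed there.

Let $R$ be a pattern, and choose the variables of $E_G$ outside $R$. Then $R \DIFF E_G$ is empty on $G$ and agrees with $R$ elsewhere. Consequently $R \DIFF (R \DIFF E_G)$ agrees with $R$ on $G$ and is empty elsewhere.

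Let $P$ define the query $A$, and let $\mu \in \ev{P}{G}$. There is a pattern $R$ with $\ev{R}{G} = \{\mu\}$. In $\spqlplus$ take an inline table. In $\spqldiff$, induction on $P$ shows that $\mu$ is a union of solutions of triple patterns on $G$. Take the AND of these triple patterns and filter each variable to its value under $\mu$. Restricting $R$ to $G$ as above defines the query $\{(G,\mu)\}$. Taking unions defines every finite $C \subseteq A$.

To define $A \monus C$, first make $P$ empty on each of the finitely many graphs that tag a mapping of $C$. Then add back, by UNION, the part of $A \monus C$ that carries those tags. This part is a finite submultiset of $A$, so it is definable. \qed
\end{proof}

\section{Independence of the hypotheses}
\label{app:indep}

For each hypothesis of Theorem~\ref{thm:unique}, we give an operation on finite multisets that satisfies the other four. Each is expressible in the core algebra over any fixed finite set of variables. By Theorem~\ref{thm:dichotomy}(3), none is the component difference.

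\paragraph{Without (b).} Take $A \ominus B = \emptyset$.

\paragraph{Without (d).} Take $A \ominus B = A \setminus B$, and apply Lemma~\ref{lem:simple}.

\paragraph{Without (g).} Take $A \ominus B = \Exc(A,B)$. Antitonicity, (b) and (j) are clear. The result keeps all or none of the copies of each mapping, so complementing it twice in $A$ restores it. This is (d).

\paragraph{Without (j).} Take $A \ominus B = A$.

\paragraph{Without antitonicity.} Let $S = A \setminus B$, and take
\[
A \ominus B = S \setminus \pi_{\emptyset}\big(S \Join \Exc(A,S)\big).
\]
The result is $S$ if $S$ is a union of components of $A$, and $\emptyset$ otherwise. This operation satisfies all eight axioms (a)--(g) and (j).

Axiom (b) is clear. Axioms (a), (c), (e) and (f) hold because the result is contained in $A \setminus B$. Replacing $B$ by $A \Join B$ leaves $S$ unchanged, which gives (g). Replacing $A$ by $A \cup B$ also leaves $S$ unchanged, and adds only mappings incompatible with those of $S$, which gives (j). Finally, every result $X$ is a union of components of $A$. For any such union, $A \ominus X$ is the union of the other components. This gives (d).

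\end{document}
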